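# Instance-Optimal Variance Terms for Bandits Against Arbitrary Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Yun bound the $S$-switch regret of a master-base bandit algorithm by $\tilde O(\min\{\sqrt{SKT\rho},S\sqrt{KT}\})$, where $\rho$ is a variance term produced by the run. We determine, up to logarithms, how small such a term can be. Consider any algorithm with static regret $\tilde O(\sqrt{KT})$ and any data-dependent regret bound that holds against adaptive adversaries. On every Bernoulli instance with means in $[1/4,3/4]$ and gaps $\Delta_{(1)}\ge\dots\ge\Delta_{(K)}$, the best possible value of the bound is $\tilde\Theta(\min\{T,\sqrt{SKT\rho^*}\})$, where
$$\rho^*=\max\Big\{1,\ \max_{k<K}\min\Big\{\frac kK\Delta_{(k)}\sqrt{\frac TK},\ \frac{k^2}{K^2}S\Big\}\Big\}.$$
The lower bound comes from adversaries whose feedback has, on average, exactly the law of the given instance. We also construct an oblivious loss sequence on which the algorithm of Kim and Yun suffers regret $\tilde\Omega(\min\{S\sqrt{KT},T\})$.

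## 1 Introduction

In a bandit problem, an agent repeatedly pulls one of $K$ arms and sees only the loss of that arm. When the best arm changes during the $T$ rounds, a natural benchmark is the best sequence of arms with at most $S$ switches. EXP3.S has regret $\tilde O(\sqrt{SKT})$ against this benchmark if it is given $S$ (Auer et al., 2002).

For unknown $S$, the Bandit-over-Bandit method adds a term of order $T^{3/4}$ (Cheung et al., 2019). Kim and Yun (2025) combine online mirror descent (OMD) bases with the master of Agarwal et al. (2017) and obtain $\tilde O(\min\{\sqrt{SKT\rho},S\sqrt{KT}\})$. Here $\rho$ measures the largest inverse probability with which a near-optimal base is selected.

The worst case is now understood. Against oblivious adversaries, Zhang (2026) obtains $\tilde O(\sqrt{SKT})$ for all $S$ at once. Against adaptive adversaries, Marinov and Zimmert (2021) show for $K\ge3$ that static regret $R$ forces $S$-switch regret $\Omega(\min\{SKT/R,T\})$, and they match this trade-off up to logarithms. Qian and Wei (2026) extend the impossibility to two arms and deterministic losses.

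These results leave room for a bound such as $\sqrt{SKT\rho}$. We will see that it holds against adaptive adversaries, so it must sometimes be as large as $S\sqrt{KT}$. It could still be close to $\sqrt{SKT}$ whenever the feedback looks benign. The lower bounds above do not exclude this, since their adversaries leave traces in the feedback.

In this paper, we determine what any such bound can achieve on a given stochastic instance. We first prove a lower bound using adversaries that no test can distinguish from the instance (Theorem 3.1). It assumes small regret on that one instance only, and it contains the worst-case trade-off as a special case. We then match it with a single algorithm that knows neither the gaps nor $S$ (Theorem 3.2).

Next, we turn to the algorithm of Kim and Yun. When all suboptimal arms have gap $\Delta$ and $S\le\sqrt{T/K}$, its variance term is $\tilde\Theta(\min\{S,1+\Delta\sqrt{T/K}\})$ (Theorem 3.3). Thus $\rho$ is largest on the instances that are easiest to learn, and no other algorithm can avoid this. Finally, we show that its worst-case rate is attained by a fixed loss sequence (Theorem 3.4).

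Several ingredients have precedents. Placing changes in rarely explored intervals goes back to Garivier and Moulines (2008). Centering a perturbation at a posterior, so that the feedback keeps a stationary law, is used for linear bandits in arXiv:2612.50364 and is in the spirit of Aumann and Maschler (1995). Hartline et al. (2024, 2025) audit calibrated regret from bandit transcripts by importance weighting, and the later paper considers the largest regret compatible with the data. Our exploration rule draws on inverse gap weighting (Abe and Long, 1999), confidence bounds on gaps (Seldin and Lugosi, 2017), and sampling by rank (Abbasi-Yadkori et al., 2018).

## 2 Problem Statement

Let $K\ge2$, $T\ge\max\{K,8\}$ and $\Lambda=\ln(KT)$. Tildes hide powers of $\Lambda$. In round $t$, the agent pulls $a_t\in[K]$ and observes $l_t(a_t)$. An *adaptive adversary* $\mathcal E$ computes $l_t\in[0,1]^K$ from $a_1,\dots,a_{t-1}$ and from private randomness that is independent of the agent's seed. With $B_S$ denoting the arm sequences with at most $S$ switches, the regret is
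$$R_S(\mathcal E)=\max_{\kappa\in B_S}\mathbb E\sum_{t=1}^T\big(l_t(a_t)-l_t(\kappa_t)\big).$$
The maximum is outside the expectation, which makes lower bounds stronger.

The *transcript* consists of the agent's seed and all pairs $(a_t,l_t(a_t))$. It therefore determines every internal variable of the algorithm. An *$S$-certificate* for an algorithm is a bounded measurable function $C$ of the transcript such that
$$R_S(\mathcal E)\le\mathbb E_{\mathcal E}[C]\quad\text{for every adaptive adversary }\mathcal E.$$

An *instance* $\mu\in[1/4,3/4]^K$ has independent losses $l_t(a)\sim\mathrm{Ber}(\mu_a)$. Fix an optimal arm $a^*$ with mean $\mu^*$, and sort the gaps $\Delta_a=\mu_a-\mu^*$ as $\Delta_{(1)}\ge\dots\ge\Delta_{(K)}=0$. Let $N_a$ be the expected number of pulls of $a$ under $\mu$. The regret on $\mu$ is $r(\mu)=\sum_a\Delta_aN_a$.

A *disguise* of $\mu$ is a finitely supported distribution over adaptive adversaries under which the transcript has the same law as under $\mu$. The *hidden regret* $W_S(\mu)$ is the supremum, over disguises, of the average of $R_S(\mathcal E)$. The instance is a disguise of itself. Averaging the definition of a certificate therefore gives
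$$\mathbb E_\mu[C]\ge W_S(\mu)\ge r(\mu).\tag{1}$$

Our results are expressed through
$$\Phi_S(\mu,R)=\max\Big\{\sqrt{SKT},\ \max_{1\le k<K}\min\Big\{T\sqrt{\frac{Sk\Delta_{(k)}}R},\ \frac{SkT}R\Big\}\Big\}.$$
Note that $\Phi_S(\mu,\sqrt{KT})=\sqrt{SKT\rho^*}$, and that $\Phi_S(\mu,cR)\ge\Phi_S(\mu,R)/c$ for $c\ge1$.

## 3 Lower Bounds, Algorithms and Regret Analysis

### 3.1 A Lower Bound on Every Instance

**Theorem 3.1.** *Let $2\le S\le T$ and $R>0$. For any algorithm, any instance $\mu$ with $r(\mu)\le R$, and any $S$-certificate $C$,*
$$\mathbb E_\mu[C]\ge W_S(\mu)\ge2^{-20}\min\{T,\Phi_S(\mu,R)\}.$$

*Proof Sketch.* The full proof is in Appendix A.1. We choose an arm and $\lfloor S/2\rfloor$ intervals in which it is rarely pulled. In each interval, a hidden bit decides whether the arm becomes better or worse. The two shifts are balanced against the agent's posterior on the bit, so the feedback keeps its law. The shifts stop when the posterior becomes large, which is unlikely without many pulls. A comparator that knows the bits collects the favorable shifts. ∎

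If all suboptimal gaps equal $1/2$, the bound is $\Omega(\min\{T,SKT/R\})$. Hence the trade-off of Marinov and Zimmert (2021) can be forced for every $K\ge2$, against a fixed comparator, without leaving any statistical evidence. In particular, the algorithm of Zhang (2026) can be made to suffer regret $\tilde\Omega(\min\{T,S\sqrt{KT}\})$ while its feedback is exactly that of an i.i.d. bandit.

### 3.2 Master-Base OMD with Rank-Weighted Exploration

Let $\mathcal P_d^\beta$ be the set of distributions on $d$ points with all entries at least $\beta$, and set $\beta=1/(KT)$. The entropic OMD step is
$$\mathrm{OMD}(x,\hat l,\xi)=\arg\min_{x'\in\mathcal P_K^\beta}\big\{\xi\langle x',\hat l\rangle+\mathrm{KL}(x'\|x)\big\}.$$

Algorithm 1 mixes an OMD base $x_t$ with an exploring base $y_t$. The explorer spends regret about $R/k$ on the arm with the $k$-th largest gap. The master drops the explorer if its measured cost $Z_t$ becomes too large.

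**Algorithm 1.** *Input:* $R\in[\sqrt{KT},T]$. *Initialization:* $x_1$ is uniform and $Z_0=0$. For $t=1,\dots,T$:

1. **Estimate gaps.** Let $n_t(a)$ and $\hat\mu_t(a)$ be the number and mean of earlier observations of $a$. Put $w_t(a)=\sqrt{2\Lambda/n_t(a)}$, with $w_t(a)=\infty$ and $\hat\mu_t(a)=0$ for an unpulled arm. Set
$$g_t(a)=\max\Big\{0,\ \hat\mu_t(a)-w_t(a)-\min_b\big(\hat\mu_t(b)+w_t(b)\big)\Big\}.$$
Let $k_t(a)$ be the rank of $a$ in decreasing order of $g_t$, breaking ties arbitrarily.
2. **Form the explorer.** If $Z_{t-1}>30R\Lambda$, set $y_t=x_t$. Otherwise, give each arm with $g_t(a)>0$ probability
$$y_t(a)=\min\Big\{\frac1K,\ \frac R{Tk_t(a)g_t(a)}\Big\},$$
and split the remaining mass evenly over the arms with $g_t(a)=0$. At least one such arm exists.
3. **Select an arm.** Draw $a_t\sim q_t=(x_t+y_t)/2$, and set $\hat l_t(a)=l_t(a)\mathbf 1\{a_t=a\}/q_t(a)$.
4. **Update.** Set $x_{t+1}=\mathrm{OMD}(x_t,\hat l_t,R/(KT))$ and $Z_t=Z_{t-1}+\langle y_t-x_t,\hat l_t\rangle$.

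**Theorem 3.2.** *Algorithm 1 has $R_S(\mathcal E)=O(\Lambda(R+SKT/R))$ for all $S\ge0$ and all adaptive adversaries. For every $2\le S\le T$,*
$$\hat C_S=\sum_tl_t(a_t)-\min_{\kappa\in B_S}\sum_t\hat l_t(\kappa_t)$$
*is an $S$-certificate, and on every instance,*
$$\mathbb E_\mu[\hat C_S]\le\min\big\{T,\ O\big(\Lambda(R+\Phi_S(\mu,R))\big)\big\}.$$

*Proof Sketch.* The full proof is in Appendix A.2. The stopping rule bounds the explorer's cost against any adversary. On an instance, its costs form a harmonic sum, so with high probability it is never dropped. For every arm, the variance penalty in $\hat C_S$ is then paid either by the gap of that arm or by $\Phi_S(\mu,R)/T$ per round. ∎

Theorems 3.1 and 3.2 match up to logarithms whenever $\sqrt{KT}\le R\le\Phi_S(\mu,R)$. For $R=\sqrt{KT}$, this covers all instances and all $S\ge2$, and gives the characterization in the abstract.

For example, suppose that $k$ arms have a constant gap, the others are optimal, and $S\le\sqrt{T/K}$. Then $\rho^*=\Theta(1+Sk^2/K^2)$. Up to logarithms, the rate $\sqrt{SKT}$ can be certified exactly when $k\le K/\sqrt S$.

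### 3.3 The Variance Term under Adaptive Learning Rates

We recall Algorithm 2 of Kim and Yun (2025), which we call KY. It has one base for each $h\in\mathcal H=\{T^{i/\lceil\ln T\rceil}:0\le i\le\lceil\ln T\rceil\}$. Let $H=|\mathcal H|$ and $\alpha=1/(TH)$. Let $h^\dagger\in[S/e,S]$ be the largest element of $\mathcal H$ that is at most $S$.

All distributions start uniform, with $\rho_1(h)=2H$ and $\eta_1(h)=\eta$. In round $t$, KY draws $h_t\sim p_t$ and $a_t\sim x_{t,h_t}$, and forms
$$l'_t(h)=\frac{l_t(a_t)\mathbf 1\{h_t=h\}}{p_t(h)},\qquad l''_{t,h}(a)=\frac{l'_t(h)\mathbf 1\{a_t=a\}}{x_{t,h}(a)}.$$
Let $\psi(y)=y-1-\ln y$ and $D_t(u,p)=\sum_h\psi(u(h)/p(h))/\eta_t(h)$. With $\xi_t(h)=\sqrt{h/(KT\rho_t(h))}$, the updates are
$$x_{t+1,h}=\mathrm{OMD}(x_{t,h},l''_{t,h},\xi_t(h)),\qquad p_{t+1}=\arg\min_{p\in\mathcal P_H^\alpha}\{\langle p,l'_t\rangle+D_t(p,p_t)\}.$$
If $1/p_{t+1}(h)>\rho_t(h)$, then $\rho_{t+1}(h)=2/p_{t+1}(h)$ and $\eta_{t+1}(h)=e^{1/\ln T}\eta_t(h)$. Otherwise both stay unchanged.

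We take $\eta=\sqrt{H/(KT)}$. The published pseudocode has $\sqrt{H/T}$, but the last step of the published proof uses our value. Our proofs tolerate polylogarithmic changes to $\eta$, so they cover both values when $K$ is polylogarithmic in $T$.

**Theorem 3.3.** *Let $2\le S\le T$. Against adaptive adversaries, KY has $R_0=\tilde O(\sqrt{KT})$, and a polylogarithmic multiple of $\sqrt{SKT\rho_T(h^\dagger)}$ is an $S$-certificate. On every instance, $\rho=\mathbb E_\mu[\rho_T(h^\dagger)]$ satisfies*
$$\tilde\Omega\Big(\min\Big\{\rho^*,\frac T{SK}\Big\}\Big)\le\rho\le\tilde O\Big(\min\Big\{S,\ 1+\Delta_{(1)}\sqrt{T/K}\Big\}\Big).$$

*Proof Sketch.* The full proof is in Appendix A.3. The inequalities behind the original analysis hold on every sample path, which gives the certificate. Theorem 3.1 then bounds $\rho$ from below. For the upper bound, $\rho$ can be large only if base $h^\dagger$ has large regret. ∎

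The cap $T/(SK)$ matters only when $\sqrt{SKT\rho^*}>T$. Outside that range, $\rho=\tilde\Theta(\rho^*)$ whenever a constant fraction of the arms have gaps comparable to the largest. For fixed $K$, this includes every instance. On all these instances, the variance-dependent bound of Kim and Yun is optimal, up to logarithms, among the certificates of all algorithms with static regret $\tilde O(\sqrt{KT})$.

### 3.4 A Lower Bound with Oblivious Losses

A large certificate does not imply large regret on a fixed loss sequence. The next result rules out a better analysis of KY in the oblivious model as well.

**Theorem 3.4.** *For every $1\le S\le T$, there is a deterministic loss sequence on which KY has*
$$R_S=\tilde\Omega\big(\min\{S\sqrt{KT},T\}\big).$$

*Proof Sketch.* The full proof is in Appendix A.4. Under constant losses, a base with a large learning rate keeps revisiting bad arms. Since KY has small static regret, there is a time at which every base has either negligible weight or learning rate $\tilde O(1/\sqrt{KT})$. The rates never increase and the weights recover slowly. From then on, KY cannot follow a best arm that alternates every $\tilde\Theta(\sqrt{KT})$ rounds. ∎

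**Remark 3.5.** Theorem 3.1 covers high-probability bounds. Suppose that $C\ge0$ bounds the realized regret with probability at least $1-1/T$, for each adversary and each fixed $\kappa\in B_S$. Then $\min\{C,T\}+1$ is a certificate. Validity against adaptive adversaries is essential, because Zhang (2026) gives a deterministic bound $\tilde O(\sqrt{SKT})$ for oblivious ones.

**Remark 3.6.** The other rate of Kim and Yun, $S^{1/2}K^{1/3}T^{2/3}$, is also a limit for adaptive adversaries. Suppose that $R_S\le f\sqrt{S+1}$ for all $S$ and all such adversaries, where $f\le T$. Apply Theorem 3.1 with suboptimal gaps $1/2$, $R=f$ and $S=\lceil f/K\rceil+1$. This gives $f\sqrt{f/K+3}=\Omega(T)$, so $f=\Omega(K^{1/3}T^{2/3})$. The same exponent can be read off the trade-off of Marinov and Zimmert (2021).

## 4 Conclusion

We characterized, up to logarithms, the switching regret that can be certified on each Bernoulli instance with means in $[1/4,3/4]$. The answer has the form $\sqrt{SKT\rho^*}$, so a variance term like that of Kim and Yun is unavoidable for every algorithm with near-optimal static regret. We also showed that their worst-case rate is attained by an oblivious sequence. When $K$ is large and the gaps are very uneven, Algorithm 1 attains $\rho^*$, but we have not determined whether KY does.

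## A Appendix

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *Fix $b\ne a^*$, $0<\delta\le\mu_b$, and disjoint intervals $I_1,\dots,I_J$ with $2J\le S$. Let $n_j$ be the expected number of pulls of $b$ in $I_j$ under $\mu$. Then*
$$W_S(\mu)\ge\sum_{j=1}^J|I_j|\Big(\frac{\delta-\Delta_b}8-\frac{16}3\delta^3n_j\Big).$$

*Proof.* **The adversaries.** For $\sigma\in\{0,1\}^J$, the adversary $\mathcal E_\sigma$ draws Bernoulli losses using fresh randomness. The means are given by $\mu$, except for arm $b$ inside the intervals.

During $I_j$, it maintains a number $\pi_t$, equal to $1/8$ in the first round of $I_j$. With $d_t=\delta\mathbf 1\{\pi_t<1/4\}$, the mean of $l_t(b)$ is
$$\mu_b-d_t\quad\text{if }\sigma_j=1,\qquad\qquad\mu_b+\frac{\pi_t}{1-\pi_t}d_t\quad\text{if }\sigma_j=0.$$
The update is
$$\pi_{t+1}=\pi_t-\mathbf 1\{a_t=b\}\,\pi_td_t\,\frac{l_t(b)-\mu_b}{\mu_b(1-\mu_b)}.\tag{2}$$
The number $\pi_t$ moves only while it is below $1/4$, and it is then multiplied by a factor in $[0,4]$. So $\pi_t\in[0,1)$. Both means lie in $[0,4\mu_b/3]\subseteq[0,1]$.

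**The law of the transcript.** Draw the $\sigma_j$ independently from $\mathrm{Ber}(1/8)$. Let $\mathcal F_t$ be generated by the seed and the first $t$ observations, so that $a_t$ is $\mathcal F_{t-1}$-measurable. We claim that $\mathbb P(\sigma_j=1\mid\mathcal F_{t-1})=\pi_t$ for $t\in I_j$.

The claim holds in the first round of $I_j$, since $\sigma_j$ has not yet been used. If it holds at $t$, then
$$\mathbb E[l_t(b)\mid\mathcal F_{t-1}]=\mu_b-\pi_td_t+\pi_td_t=\mu_b.$$
If $b$ is pulled, Bayes' rule multiplies the posterior by $(\mu_b-d_t)/\mu_b$ after a loss of $1$, and by $(1-\mu_b+d_t)/(1-\mu_b)$ after a loss of $0$. Other pulls leave it unchanged. This is (2), which proves the claim.

It follows that $l_t(a_t)$ has conditional law $\mathrm{Ber}(\mu_{a_t})$ given $\mathcal F_{t-1}$ in every round. Hence the mixture is a disguise of $\mu$. In particular, the expected number of pulls of $b$ in $I_j$ is still $n_j$.

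**Movement of the posterior.** On $I_j$, the process $\pi_t$ is a martingale. Since $\mu_b(1-\mu_b)\ge3/16$, its increments have conditional variance at most $\mathbf 1\{a_t=b\}\delta^2/3$. Also, $x\le16(x-1/8)^2$ for $x\ge1/4$. Therefore
$$\mathbb E\big[\pi_t\mathbf 1\{\pi_t\ge1/4\}\big]\le16\,\mathbb E(\pi_t-1/8)^2\le\tfrac{16}3\delta^2n_j.\tag{3}$$

**The comparator.** Let $\kappa^\sigma$ play $b$ on each $I_j$ with $\sigma_j=1$, and $a^*$ elsewhere. For each $\sigma$, this is a fixed member of $B_S$. For $t\in I_j$,
$$\mathbb E\,l_t(\kappa^\sigma_t)=\mu^*+\frac{\Delta_b}8-\mathbb E[\pi_td_t]=\mu^*-\frac{\delta-\Delta_b}8+\delta\,\mathbb E\big[\pi_t\mathbf 1\{\pi_t\ge1/4\}\big].$$
In all other rounds its expected loss is $\mu^*$. The agent's expected total loss is $T\mu^*+r(\mu)\ge T\mu^*$. Subtracting and using (3) proves the lemma. ∎

**Lemma A.2.** *For $2\le S\le T$ and $b\ne a^*$, with division by zero read as $\infty$,*
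$$W_S(\mu)\ge2^{-18}\,T\min\Big\{1,\ \sqrt{\frac S{N_b}},\ \frac S{\Delta_bN_b}\Big\}.$$

*Proof.* Put
$$\epsilon=\min\Big\{\frac14,\sqrt{\frac S{512N_b}}\Big\},\qquad\delta=\max\Big\{\epsilon,\frac{3\Delta_b}2\Big\},\qquad x=\min\Big\{\frac TS,\frac T{512\delta^2N_b}\Big\}.$$
We have $\delta\le\mu_b$, because $\mu_b\ge1/4+\Delta_b$ and $\Delta_b\le1/2$. If $x<T/S$, then $\delta>\epsilon$, and so $\delta=3\Delta_b/2$. In particular, if $x<1$, then
$$W_S(\mu)\ge r(\mu)\ge\tfrac23\delta^2N_b>T/768,$$
and we are done.

Suppose that $x\ge1$. Let $L=\lfloor x\rfloor\ge x/2$ and $J=\lfloor S/2\rfloor\ge S/3$. The horizon contains $\lfloor T/L\rfloor\ge\max\{S,T/(2L)\}$ disjoint intervals of length $L$. Take the $J$ intervals with the smallest $n_j$. Their average $n_j$ is at most $2LN_b/T\le1/(256\delta^2)$. Since $\delta-\Delta_b\ge\delta/3$, Lemma A.1 gives
$$W_S(\mu)\ge JL\Big(\frac\delta{24}-\frac\delta{48}\Big)\ge\frac{Sx\delta}{288}.$$
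If $x=T/S$, the right side is at least $T\epsilon/288$. Otherwise it equals $ST/(288\cdot768\,\Delta_bN_b)$. Both cases give the claim. ∎

**Overall bound.** Fix $k<K$ with $\Delta_{(k)}>0$. Among the $k$ arms with the largest gaps, some arm $b$ has $\Delta_bN_b\le R/k$, and hence $N_b\le R/(k\Delta_{(k)})$. Lemma A.2 gives
$$W_S(\mu)\ge2^{-18}\min\Big\{T,\ T\sqrt{Sk\Delta_{(k)}/R},\ SkT/R\Big\}.$$

It remains to obtain the term $\sqrt{SKT}$. If $r(\mu)\ge\sqrt{SKT}$, it follows from (1). Otherwise, averaging over $b\ne a^*$ gives an arm with
$$\frac{N_b}T+\frac{\Delta_bN_b}{\sqrt{SKT}}\le\frac2{K-1}\le\frac4K.$$
Lemma A.2 then yields $W_S(\mu)\ge2^{-20}\min\{T,\sqrt{SKT}\}$. Taking the largest of these bounds and applying (1) proves the theorem. ∎

### A.2 Proof of Theorem 3.2

We use the standard one-step inequality for entropic OMD (Lattimore and Szepesvári, 2020, Chapter 28). If $\hat l\ge0$, $x'=\mathrm{OMD}(x,\hat l,\xi)$ and $v\in\mathcal P_K^\beta$, then
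$$\langle x-v,\hat l\rangle\le\frac{\mathrm{KL}(v\|x)-\mathrm{KL}(v\|x')}\xi+\frac\xi2\sum_ax(a)\hat l(a)^2.$$
Fix $\kappa\in B_S$ and take $v=(1-K\beta)e_{\kappa_t}+\beta\mathbf 1$ in round $t$. All the divergences lie in $[0,\Lambda]$. For nonincreasing rates $\xi_t$, summation by parts bounds their contribution by $\Lambda/\xi_T$ on each segment of $\kappa$. If $\hat l_t$ is unbiased given the past and $l_t$, we obtain, for any adaptive adversary,
$$\mathbb E\sum_t\big(\langle x_t,l_t\rangle-l_t(\kappa_t)\big)\le1+\mathbb E\Big[\frac{(S+1)\Lambda}{\xi_T}+\sum_t\frac{\xi_t}2\sum_ax_t(a)\hat l_t(a)^2\Big].\tag{4}$$

**Regret against adaptive adversaries.** Since $q_t\ge x_t/2$, the right side of (4) is at most $1+(S+1)\Lambda KT/R+R$. The increments of $Z_t$ lie in $[-2,2]$ and vanish once $Z_t>30R\Lambda$. Thus
$$\mathbb E\sum_t\langle q_t-x_t,l_t\rangle=\tfrac12\mathbb EZ_T\le15R\Lambda+1.$$
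Adding these bounds and using $KT/R\le R$ proves the first claim. In particular, $r(\mu)=O(R\Lambda)$.

Unbiasedness also shows that $\hat C_S$ is a certificate. It is bounded because $q_t(a)\ge\beta/2$, and it is always at most $T$.

**A good event.** Fix $\mu$ and $S$. Write $\Phi=\Phi_S(\mu,R)$ and $\lambda=S/\Phi$. With probability at least $1-2/T$, the following hold for all $t$, all $a$ and all $\kappa\in B_S$:

- (a) $|\hat\mu_t(a)-\mu_a|\le w_t(a)$.
- (b) $n_t(a)\ge\frac12\sum_{s<t}q_s(a)-2\Lambda$.
- (c) $Z_t\le\sum_{s\le t}\langle y_s,\Delta\rangle+4\sqrt{T\Lambda}$.
- (d) $\sum_{s\le T}\big(\mu_{\kappa_s}-\hat l_s(\kappa_s)-\frac\lambda{2q_s(\kappa_s)}\big)\le(S+1)\Lambda/\lambda$.

By Hoeffding's inequality, (a) fails with probability at most $2KTe^{-4\Lambda}$. The process $\exp(\frac12\sum_{s<t}q_s(a)-n_t(a))$ is a supermartingale, so (b) fails with probability at most $Ke^{-2\Lambda}$. The increments of $Z_t$ have conditional mean at most $\langle y_t,\Delta\rangle$, so the maximal Azuma–Hoeffding inequality bounds the failure probability of (c) by $e^{-2\Lambda}$.

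For (d), the conditional expectation of $e^{-\lambda\hat l_s(a)}$ is at most $\exp(-\lambda\mu_a+\lambda^2/(2q_s(a)))$. By Markov's inequality, each $\kappa$ fails with probability at most $(KT)^{-(S+1)}$. There are at most $K^{S+1}T^S$ sequences in $B_S$.

**The explorer is never dropped.** Work on the good event, and suppose that the explorer is active through round $t$. By (a), for $s\le t$,
$$\Delta_a-2w_s(a)-2w_s(a^*)\le g_s(a)\le\Delta_a.$$
In particular, $g_s(a^*)=0$. Arms with $g_s=0$ receive equal probabilities of at least $1/K$, so $y_s(a^*)\ge y_s(a)$ for every $a$.

For $\Delta_a>0$, call $(s,a)$ *late* if $\sum_{s'<s}y_{s'}(a)\ge520\Lambda/\Delta_a^2$. For a late pair, (b) and $q\ge y/2$ show that $n_s(a)$ and $n_s(a^*)$ are at least $128\Lambda/\Delta_a^2$. Hence $g_s(a)\ge\Delta_a/2$. The late pairs therefore contribute at most
$$2\sum_{s\le t}\sum_ay_s(a)g_s(a)\le2R\sum_{k\le K}\frac1k\le2R\Lambda$$
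to $\sum_{s\le t}\langle y_s,\Delta\rangle$.

The remaining pairs of arm $a$ have total mass $m_a\le521\Lambda/\Delta_a^2$, and $\sum_am_a\le T$. They contribute at most
$$\sum_a\Delta_am_a\le\sum_a\sqrt{521\Lambda m_a}\le\sqrt{521KT\Lambda}\le23R\Lambda.$$
By (c), $Z_t\le29R\Lambda$, so the explorer is active in the next round as well.

**The value of the certificate.** We claim that, on the good event,
$$\lambda/y_t(a)-\Delta_a\le\Phi/T\quad\text{for all }t,a.\tag{5}$$
If $y_t(a)\ge1/K$, this follows from $\Phi^2\ge SKT$. Otherwise, $k=k_t(a)<K$ and
$$\frac\lambda{y_t(a)}=\frac{SkT}{R\Phi}\,g_t(a),\qquad g_t(a)\le\min\{\Delta_a,\Delta_{(k)}\}.$$
If $\Phi\ge SkT/R$, then $\lambda/y_t(a)\le\Delta_a$. If not, the definition of $\Phi$ gives $\Phi^2\ge T^2Sk\Delta_{(k)}/R$, and then $\lambda/y_t(a)\le\Phi/T$. This proves (5).

Combining (d), (5) and $2q_t\ge y_t$ yields
$$\max_{\kappa\in B_S}\sum_t\big(\mu^*-\hat l_t(\kappa_t)\big)\le\Phi+\frac{(S+1)\Lambda\Phi}S\le3\Lambda\Phi.$$
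Outside the good event, the left side is at most $T$. Hence $\mathbb E_\mu[\hat C_S]\le r(\mu)+3\Lambda\Phi+2$. ∎

### A.3 Proof of Theorem 3.3

The first two steps follow Agarwal et al. (2017) and Kim and Yun (2025). We include them to verify that they hold for adaptive adversaries.

**Regret from the master.** Each increase of $\rho_t(h)$ at least doubles it, and $2H\le\rho_t(h)\le2TH$. So $\eta\le\eta_t(h)\le e^{1/\ln2}\eta\le5\eta$. Also, $1/p_t(h)\le\rho_t(h)$.

The optimality conditions for $p_{t+1}$ give a multiplier $\nu_t$ with
$$\frac1{p_{t+1}(h)}=\min\Big\{\frac1\alpha,\ \frac1{p_t(h)}+\eta_t(h)\big(l'_t(h)-\nu_t\big)\Big\}.\tag{6}$$
Both distributions sum to one, which forces $0\le\nu_t\le l'_t(h_t)$. Thus only the coordinate $h_t$ can decrease, and it decreases by at most $5\eta p_t(h_t)^2l'_t(h_t)\le5\eta p_t(h_t)$. Consequently,
$$\langle p_t-p_{t+1},l'_t\rangle\le5\eta,\qquad\|p_{t+1}-p_t\|_1\le10\eta.\tag{7}$$

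Fix $h$ and let $u=(1-H\alpha)e_h+\alpha\mathbf 1$. Optimality also gives $\langle p_{t+1}-u,l'_t\rangle\le D_t(u,p_t)-D_t(u,p_{t+1})$. Since $D_1(u,p_1)\le H\ln T/\eta$, summing yields
$$\sum_t\langle p_t-u,l'_t\rangle\le\frac{H\ln T}\eta+5\eta T+\sum_{t<T}\big(D_{t+1}(u,p_{t+1})-D_t(u,p_{t+1})\big).$$
Every coordinate contributes a nonpositive amount to every term of the last sum. If $\rho_T(h)>2H$, the last increase of $\rho_t(h)$ contributes at most
$$-\frac{\psi(u(h)\rho_T(h)/2)}{10\eta\ln T}\le-\frac{\rho_T(h)-8}{80\eta\ln T},$$
where we used $\psi(y)\ge y/2-1$ and $u(h)\ge1/2$. In all cases the sum is at most $-(\rho_T(h)-8H)/(80\eta\ln T)$. Taking expectations gives
$$\mathbb E\sum_t\big(l_t(a_t)-\langle x_{t,h},l_t\rangle\big)\le A-\frac{\mathbb E\rho_T(h)}{80\eta\ln T},\tag{8}$$
where $A=2H\ln T/\eta+5\eta T+1=\tilde O(\sqrt{KT})$.

**Regret from a base.** The conditional expectation of $\sum_ax_{t,h}(a)l''_{t,h}(a)^2$ is at most $K\rho_t(h)$. Hence (4) gives, for $\kappa\in B_S$,
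$$\mathbb E\sum_t\big(\langle x_{t,h},l_t\rangle-l_t(\kappa_t)\big)\le1+\Big(\frac{(S+1)\Lambda}{\sqrt h}+\sqrt h\Big)\mathbb E\sqrt{KT\rho_T(h)}.\tag{9}$$

**Overall bounds.** Add (8) and (9). For $S=0$ and $h=1$, maximizing over the value of $\rho_T(h)$ gives $R_0=\tilde O(\sqrt{KT})$. For $h=h^\dagger$, dropping the negative term gives the certificate.

Now apply Theorem 3.1 with $R=\tilde O(\sqrt{KT})$. Together with Jensen's inequality, it gives
$$\sqrt{SKT\rho}\ge\tilde\Omega\big(\min\{T,\sqrt{SKT\rho^*}\}\big),$$
which is the lower bound on $\rho$.

For the upper bound, (8) and $r(\mu)\ge0$ imply
$$\frac\rho{80\eta\ln T}\le A+\mathbb E_\mu\sum_t\langle x_{t,h^\dagger},\Delta\rangle.$$
The last term is at most $T\Delta_{(1)}$, so $\rho=\tilde O(1+\Delta_{(1)}\sqrt{T/K})$. By (9) with a constant comparator, it is also at most $1+(\Lambda+\sqrt S)\sqrt{KT\rho}$, so $\rho=\tilde O(S)$. ∎

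### A.4 Proof of Theorem 3.4

Every algorithm has static regret $\Omega(\sqrt{KT})$ on some fixed sequence when $T\ge K$ (Auer et al., 2002, Theorem 5.1). This proves the claim if $T/K$ is at most a fixed power of $\Lambda$. We therefore assume that $T/K$ exceeds a sufficiently large fixed power of $\Lambda$.

**Collapse of the learning rates.** Run KY on the constant loss vector $(1/2,1,\dots,1)$. By Theorem 3.3, the expected number of pulls of arms other than $1$ is at most some $M=\tilde O(\sqrt{KT})$. We take $M\ge\sqrt{KT}\ge K$.

Fix a base $h$. Its update has the form
$$x_{t+1,h}(a)=\max\big\{\beta,\ c_t\,x_{t,h}(a)e^{-\xi_t(h)l''_{t,h}(a)}\big\}$$
for a normalizer $c_t\ge1$. Let $\theta_t=\xi_t(h)/p_t(h)$, and consider a round with $h_t=h$, $a_t=1$ and $x_{t,h}(1)\ge1/2$. If arm $1$ is clipped, then $c_t\ge2(1-\beta)\ge3/2$. Otherwise, $1/c_t\le1-\frac12(1-e^{-\theta_t/2})$. In both cases,
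$$\ln c_t\ge\min\{1,\theta_t\}/8.\tag{10}$$

On each sample path, let $a$ be the least pulled arm other than $1$, and let $n$ be its number of pulls. The quantity $\ln x_{t,h}(a)$ stays in $[-\Lambda,0]$. It increases by $\ln c_t$ whenever $a$ is not pulled, and it falls by at most $\Lambda$ otherwise. So the sum of $\ln c_t$ over the rounds covered by (10) is at most $(n+1)\Lambda$.

Since $\mathbb E[n+1]\le M/(K-1)+1\le3M/K$, taking expectations gives
$$\sum_t\mathbb E\big[\mathbf 1\{x_{t,h}(1)\ge\tfrac12\}\min\{p_t(h),\xi_t(h)\}\big]\le48M\Lambda/K.$$
The definition of $M$ also gives $\sum_t\mathbb E[\mathbf 1\{x_{t,h}(1)<\frac12\}p_t(h)]\le2M$. Together,
$$\sum_t\mathbb E\min\{p_t(h),K\xi_t(h)\}\le50M\Lambda.$$

Put $\zeta=200HM\Lambda/T=\tilde\Theta(\sqrt{K/T})$. Summing over $h$ and averaging over time, we find a deterministic $t_0\le\lceil T/2\rceil$ with
$$\mathbb E\sum_h\min\{p_{t_0}(h),K\xi_{t_0}(h)\}\le\zeta/2.$$
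Call a base *starved* if $p_{t_0}(h)\le\zeta$, and *slow* if $\xi_{t_0}(h)\le\zeta/K$. Let $G$ be the event that every base is starved or slow. By Markov's inequality, $\mathbb P(G)\ge1/2$. This event depends only on the rounds before $t_0$, so we may now change the losses from $t_0$ onward.

**Slow recovery.** We first bound the multiplier in (6). Choose $h$ with $p_t(h)\ge1/H$. If $h=h_t$, then $\nu_t\le H$. Otherwise, (6) shows that $p_t(h)$ increases by at least $\eta\nu_t/H^2$, while (7) bounds this increase by $5\eta$. Hence $\nu_t\le5H^2$, and for every base,
$$1/p_{t+1}(h)\ge1/p_t(h)-25\eta H^2.$$
Let $\tau=\min\{T/2,1/(50\zeta\eta H^2)\}=\tilde\Theta(T)$. A starved base then has weight at most $2\zeta$ throughout $[t_0,t_0+\tau]$.

A slow base keeps a rate of at most $\zeta/K$, because its rate is nonincreasing. When it is selected, only the pulled coordinate can decrease, and by at most $\xi_t(h)/p_t(h)$. So the conditional expectation of $\|x_{t+1,h}-x_{t,h}\|_1$ is at most $2\zeta/K$.

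Let $q_t=\sum_hp_t(h)x_{t,h}$ be the distribution of the pulled arm. Set
$$v=10\eta+2H\zeta/K,\qquad L=\lfloor1/(4v)\rfloor=\tilde\Theta(\sqrt{KT}).$$
Our assumption on $T/K$ ensures that $L\ge1$, $2L\le\tau$ and $H\zeta\le1/16$. Combining (7) with the bounds for starved and slow bases, we get, for $t_0\le t\le t_0+\tau-L$,
$$\mathbb E\big[\|q_{t+L}-q_t\|_1\mid G\big]\le Lv+4H\zeta\le\tfrac12.\tag{11}$$

**The loss sequence.** Let $J=\min\{\lceil S/2\rceil,\lfloor\tau/(2L)\rfloor\}$. Use the constant losses before $t_0$, followed by $2J$ blocks of length $L$. Arm $1$ has loss $0$ in the odd blocks, and arm $2$ has loss $0$ in the even blocks. All other losses in these blocks are $1$. After the blocks, all losses are $0$.

The comparator plays arm $1$ before $t_0$ and then follows the zero-loss arm. It switches $2J-1\le S$ times and is optimal in every round. For $t$ in an odd block, the regrets in rounds $t$ and $t+L$ have the same expected sum as
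$$2-q_t(1)-q_{t+L}(2)\ \ge\ \max\{0,\ 1-\|q_{t+L}-q_t\|_1\}.$$
By (11) and $\mathbb P(G)\ge1/2$, this expected sum is at least $1/4$. There are $JL$ disjoint pairs of such rounds, so
$$R_S\ge JL/4=\tilde\Omega\big(\min\{S\sqrt{KT},T\}\big).\qquad∎$$
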